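\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\val}[1]{\mathsf{#1}}
\newcommand{\TwoExp}{\ensuremath{\mathbf{2EXPTIME}}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[proposition]{Claim}

\title{The two maximal decidable fragments of timeline-based games\\ over dense temporal domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

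\begin{document}
\maketitle

\begin{abstract}
Timeline-based planning describes a system by state variables whose evolutions are tied together by synchronization rules. When an environment takes some of the decisions, planning becomes a game, with domain rules as assumptions and system rules as guarantees. Such games are known to be \TwoExp-complete over discrete time. In this paper, we study them over dense time, where even the one-player problem is undecidable. We classify all \emph{fragments}, that is, all sets of timing patterns for the disjuncts of rules that include the qualitative patterns and are closed under scaling the constants, dropping the trigger, and confining a pattern to a token. There are exactly two maximal decidable fragments. Roughly, one lets triggers set deadlines and the other lets them set delays. Both are \TwoExp-complete, with no bound on the horizon or on the number of tokens per time unit. Every fragment contained in neither of them is undecidable.
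\end{abstract}

\section{Introduction}

In \emph{timeline-based planning} (TP), each component of a system is a state variable, and its evolution is a sequence of \emph{tokens}, which are time intervals labelled by values. \emph{Synchronization rules} relate the tokens. A trigger rule asks that every token with a given value belong to one of several patterns of tokens, each described by bounds on the distances between endpoints. A trigger-less rule asks that one of several patterns occur somewhere. A main reason for using timelines is that they support execution under uncertainty, where the executor does not choose how long each activity lasts~\cite{COU16}.

\emph{Timeline-based games}~\cite{GMOCR20} give a general model of such uncertainty. A controller must satisfy a set of system rules, provided that the environment satisfies a set of domain rules. Over discrete time, deciding the winner is \TwoExp-complete~\cite{GMOCR20}, and controllers can be synthesized within the same bound~\cite{AGGMP24}. Over dense time, controllability can be decided for temporal networks with a given finite set of time points~\cite{CHMPR16}. To our knowledge, timeline-based games, where the number of tokens is unbounded, have not been studied over dense time.

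What is known about dense-time TP concerns one player. Plan existence is undecidable in general and $\mathbf{NP}$-complete for trigger-less rules~\cite{BMMPW20}. It is decidable if trigger rules refer only to the future and are \emph{simple}, that is, use each quantified token in at most one interval constraint~\cite{BMMP18}. It is also decidable under a semantics that selects the tokens nearest to the trigger~\cite{BMP19}. Our starting point is the result of Bozzelli, Molinari, Montanari, and Peron~\cite{BMMP19} that simplicity cannot be dropped, even for future rules whose constraints are just upper bounds and lower bounds. Their rules conjoin the two kinds of bound in order to copy arbitrarily many tokens from one time unit to the next. For two players, the results on other real-time formalisms are mostly negative. Synthesis is undecidable for specifications given by nondeterministic timed automata~\cite{DM02}, by the logic MTL~\cite{BBC06}, and even by its non-punctual fragment MITL~\cite{DGRR09,BEGHMS16}. The usual remedies bound the resources of the controller~\cite{DM02,BBC06} or the variability of the behaviours~\cite{MNP07}.

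In this paper, we determine which timing patterns make dense-time timeline-based games decidable, with no bound of either kind. We identify three features that a pattern may have, each recognizable in $\mathbf{NP}$. A \emph{lookup} lets later events ask whether a short token occurred in a narrow interval of the past. A \emph{deadline} requires a later event to come soon enough after a short trigger, and a \emph{delay} requires it to come late enough. For every fragment (Definition~\ref{def:fragment}) we prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item If the fragment has a lookup, or has both a deadline and a delay, its games are undecidable.
\item Otherwise its games are in \TwoExp. There are two maximal fragments of this kind, and both are \TwoExp-complete, as in discrete time.
\end{itemize}
The decidable cases include non-simple rules that refer to both past and future. For instance, games are decidable whenever each rule uses only upper bounds or only lower bounds, besides order constraints. The two kinds of bound therefore have to meet in one rule to cause the undecidability found in~\cite{BMMP19}. In games, it is enough that they meet in a \emph{disjunction}. Our undecidability proof uses domain rules and tokens of fixed duration, and we do not classify the games in which either is forbidden.

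The main step is to show that a history with arbitrarily many tokens can be replaced by exponentially many of its tokens, without changing the truth of a rule under any continuation. We use the closure of difference constraints under minimum, maximum, and median, a standard tool in constraint satisfaction~\cite{JCC98}. Keeping only the most demanding of several obligations is a familiar idea for one-sided timing constraints; see, e.g.,~\cite{KMMP23}. In the undecidability proof, one player copies a configuration from each time unit to the next, as in~\cite{BMMP19}, and the other exposes errors afterwards, as in~\cite{BEGHMS16}. The new point there is that a suitable test can be built from \emph{any} lookup, and from \emph{any} deadline together with any delay.

\section{Preliminaries}

Intervals in the input have endpoints in $\Nat\cup\{\infty\}$, written in binary. For sets of reals, $+$ denotes the elementwise sum.

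\subsection{Timelines and synchronization rules}

We follow~\cite{COU16,BMMP19}, except that tokens carry their start and end times and always have positive duration.

A \emph{state variable} is a triple $x=(V_x,T_x,D_x)$. Here $V_x$ is a finite set of values and, for each $v\in V_x$, $T_x(v)\subseteq V_x$ is a non-empty set of successor values and $D_x(v)$ is an interval of durations containing a positive number. A \emph{token} consists of a variable, one of its values, and a real interval $[s,e]$ with $s<e$. A \emph{timeline} for $x$ is a sequence of adjacent tokens of $x$ that starts at time $0$ and respects $T_x$ and $D_x$. More generally, a \emph{token set} is a finite set of tokens in which the tokens of each variable have disjoint interiors. The tokens of one variable are then linearly ordered, and both endpoints increase along this order.

A token name $o$ has two \emph{endpoints}, $\st(o)$ and $\en(o)$. An \emph{interval atom} has the form $q-p\in I$, where $p,q$ are endpoints and $I$ is an interval. A \emph{time-point atom} has the form $p-k\in I$ or $k-p\in I$, with $k\in\Nat$.

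\begin{definition}
A \emph{statement} has the form $\exists o_1[x_1=v_1]\cdots\exists o_k[x_k=v_k].\,\mathcal{C}$, where $\mathcal{C}$ is a conjunction of atoms. A \emph{trigger rule} and a \emph{trigger-less rule} have, respectively, the forms
\[
o_0[x_0=v_0]\to\E_1\vee\dots\vee\E_m
\qquad\text{and}\qquad
\top\to\E_1\vee\dots\vee\E_m,
\]
where the $\E_j$ are statements. The \emph{names} of $\E_j$ are its quantified names, together with $o_0$ in a trigger rule. No other name may occur in its atoms.
\end{definition}

A \emph{match} of $\E_j$ in a token set $X$ assigns to each name a token of $X$, with the prescribed variable and value, so that all atoms hold. The \emph{triggers} of a trigger rule are the tokens with variable $x_0$ and value $v_0$. A match \emph{serves} the trigger that it assigns to $o_0$. The set $X$ satisfies a trigger-less rule if some statement has a match, and a trigger rule if each trigger is served by a match of some statement. The future semantics of~\cite{BMMP18,BMMP19} is obtained by adding the atoms $\st(o_i)-\st(o_0)\in[0,\infty[$, so it needs no separate treatment.

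\subsection{The TP game problem}

A \emph{TP game} consists of a finite set of state variables, a finite set $\Sys$ of \emph{system rules}, and a finite set $\Dom$ of \emph{domain rules}. Each variable is owned by the controller, Charlie, or by the environment, Eve. Each value is tagged as controllable or uncontrollable.

At time $0$, first Charlie and then Eve choose a value for each of their variables. From then on, every variable has one \emph{open} token, whose value and start are known and whose end is not. An open token of $x$ with value $v$ and start $s$ \emph{may end} at time $t$ if $t-s\in D_x(v)$. At current time $\tau$, a \emph{round} goes as follows.
\begin{enumerate}
\item Charlie proposes a time $t>\tau$ and a set of controllable open tokens that may end at $t$. Every other controllable open token must be able to end at some time after $t$.
\item Eve chooses a time $t'\in\,]\tau,t]$ and a set of uncontrollable open tokens that may end at $t'$. Every other uncontrollable open token must be able to end at some time after $t'$.
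\item The current time becomes $t'$, and the tokens chosen by Eve end. If $t'=t$, those chosen by Charlie end too, and the round is \emph{charged to Charlie}.
\item For each token that has ended, the owner of its variable opens a token with a successor value. Charlie chooses first.
\end{enumerate}
A legal move always exists: take a small enough delay and the empty set. A \emph{play} is an infinite sequence of rounds, and a \emph{history} is a finite prefix of a play. A history satisfies a rule if the set of its completed tokens does. Strategies may depend on everything that has happened.

\begin{definition}
Charlie wins a play in which time diverges if no history of the play satisfies $\Dom$, or some history of the play satisfies $\Sys$. He wins a play in which time converges if only finitely many rounds are charged to him. The \emph{TP game problem} asks whether Charlie has a winning strategy in a given TP game.
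\end{definition}

The rounds adapt those of~\cite{GMOCR20,AGGMP24} to dense time. Those papers express the assumption $\Dom$ through admissible strategies of Eve, whereas we impose it play by play. The clause on convergent plays is the usual way of preventing a player from winning by stopping time~\cite{AFHMS03}.

\subsection{Shapes and fragments}

The \emph{shape} of a statement consists of its names and its interval atoms, up to renaming. In a trigger rule, $o_0$ is distinguished as the \emph{root}. A shape is \emph{qualitative} if the only finite bound in its intervals is $0$.

\begin{definition}\label{def:fragment}
A \emph{fragment} is a set of shapes that contains all qualitative shapes and is closed under the following operations:
\begin{itemize}
\item \emph{scaling}: multiply all interval bounds by the same positive integer;
\item \emph{unrooting}: turn the root into an ordinary name;
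\item \emph{scoping}: add a fresh name $w$ and, for every other name $o$, the atoms $\st(w)\le\st(o)$ and $\en(o)\le\en(w)$.
\end{itemize}
A game is \emph{over} a fragment $\Gamma$ if the shapes of all its statements are in $\Gamma$. State variables and time-point atoms are not restricted.
\end{definition}

We write the atoms of a shape as \emph{inequalities} $p+c\prec q$, where $c\in\Int$ and ${\prec}\in\{<,\le\}$. For example, $q-p\in[a,b]$ gives $p+a\le q$ and $q-b\le p$. We always include $\st(o)<\en(o)$ for each name $o$. A \emph{solution} is an assignment $\nu$ of reals to the endpoints that satisfies the inequalities. We will use the following fact repeatedly.
\begin{itemize}
\item[$(*)$] Take a family of disjoint open intervals that is invariant under shifts by the constants of the shape. Move some endpoints of a solution $\nu$, each within an interval of the family. Then $p+c\prec q$ remains true, unless $\nu(p)+c$ and $\nu(q)$ lie in the same interval of the family.
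\end{itemize}

\section{Classification of the TP game problem}

In this section, we define lookups, deadlines, and delays, and state the main result.

\begin{definition}\label{def:cluster}
A \emph{cluster} of a shape is a pair $(\nu,W)$, where $\nu$ is a solution and $W$ is an open interval of length less than $1$, such that
\begin{itemize}
\item each name has both or none of its endpoints in $W$, and
\item no endpoint lies in $W-k$ for an integer $k\ge1$.
\end{itemize}
The names with endpoints in $W$ are \emph{inner}. An inequality $p+c\prec q$ is \emph{tight} if $\nu(p)+c$ and $\nu(q)$ lie in the same integer translate of $W$. The sets of \emph{pushed} and \emph{capped} inner names are the least sets such that, for each tight inequality $p+c\prec q$:
\begin{itemize}
\item if $q$ belongs to an inner name $o$, and $p$ is outside $W$ or belongs to a pushed name, then $o$ is pushed;
\item if $p$ belongs to an inner name $o$, and $q$ is outside $W$ or belongs to a capped name, then $o$ is capped.
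\end{itemize}
The cluster is a \emph{lookup} if some name is both pushed and capped. It is a \emph{deadline} if the root is pushed and no name is capped. It is a \emph{delay} if the root is capped and no name is pushed.
\end{definition}

Thus a pushed name is bounded from below, and a capped name from above, by an event in a later translate of $W$. With root $o$, the atom $\st(a)-\st(o)\in I$ has a deadline for $I=[0,1]$, a delay for $I=[1,\infty[$, and a lookup for $I=[1,1]$. In each case, take $o$ inside $W=\,]0,1/3[$, $\st(a)=\st(o)+1$, and $\en(a)=2$. With root $a$ and $I=[1,2]$, the atom has none of the three.

Whether a shape has a cluster of a given kind is in $\mathbf{NP}$. Indeed, only the integer parts and the order of the fractional parts of the numbers involved matter, and an empty stretch much longer than all constants can be shortened by an integer amount. Hence it suffices to guess rationals of polynomial size.

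Let $\Gamma_{\le}$ be the set of shapes with no lookup and no delay. Let $\Gamma_{\ge}$ be the set of shapes with no lookup and no deadline.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a fragment. If $\Gamma\subseteq\Gamma_{\le}$ or $\Gamma\subseteq\Gamma_{\ge}$, the TP game problem over $\Gamma$ is in \TwoExp. Otherwise, it is undecidable. Moreover, $\Gamma_{\le}$ and $\Gamma_{\ge}$ are incomparable fragments, and the problem is \TwoExp-complete over each of them.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, and hardness is Proposition~\ref{prop:hard}. A fragment contained in neither set has a lookup, or both a deadline and a delay, so Theorem~\ref{thm:lower} applies to it.

It remains to examine the two sets. A name can be capped only if some inequality has $c\ge1$, and pushed only if some inequality has $c\le-1$. Hence both sets contain the qualitative shapes, and the examples with $I=[0,1]$ and $I=[1,\infty[$ show that they are incomparable.

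Both sets are closed under unrooting, since lookups do not depend on the root. If $(\nu,W)$ is a cluster of a shape scaled by $k$, then $(\nu/k,W/k)$ is a cluster of the original shape with the same pushed and capped names. This gives closure under scaling. Finally, consider a cluster of a scoped shape with a pushed or capped name. Some endpoint lies to the right of $W$, so the scope $w$ is not inner. The inequalities involving $w$ have constant $0$, so none of them is both tight and incident to an inner name. Deleting $w$ therefore leaves a cluster with the same pushed and capped names.
\end{proof}

The upper bound is in fact proved rule by rule. Call a rule \emph{one-sided} if the shapes of its statements are all in $\Gamma_{\le}$ or all in $\Gamma_{\ge}$. Theorem~\ref{thm:upper} covers all games with one-sided rules, which gives the following syntactic cases.

\begin{corollary}\label{cor:syntactic}
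The TP game problem is in \TwoExp{} in each of these cases:
\begin{enumerate}
\item[(a)] in each rule, either all interval atoms have lower bound $0$, or all of them have an interval that is unbounded or equal to $[0,0]$;
\item[(b)] the rules are arbitrary, and $D_x(v)\subseteq[1,\infty[$ for all $x$ and $v$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), the inequalities of a rule all have $c\le0$ or all have $c\ge0$. In case (b), add to each statement the redundant atom $\en(o)-\st(o)\in[1,\infty[$ for each of its names. No cluster then has an inner name, so all shapes are in $\Gamma_{\le}\cap\Gamma_{\ge}$.
\end{proof}

\section{Decidability of games with one-sided rules}

In this section, we prove the upper bound and show that it is tight.

\begin{theorem}\label{thm:upper}
The TP game problem for games whose rules are one-sided is in \TwoExp. If Charlie wins such a game, he has a winning strategy that stores only exponentially many time points.
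\end{theorem}

Fix such a game. Let $n\ge2$ bound the number of variables, the number of statements in a rule, and the number of names in a statement. Let $C\ge1$ be an integer bounding the absolute values of the constants that occur when all atoms and duration constraints are written as inequalities.

Fix a rule $\R$. A \emph{summary} at time $\tau$ is a triple $(X,A,O)$. Here $X$ is a token set within $[0,\tau]$, $A\subseteq X$ is a set of triggers of $\R$ (empty if $\R$ is trigger-less), and $O$ gives an open token for each variable. This open token starts by time $\tau$, and no earlier than the end of any token of that variable in $X$. A \emph{continuation} is a token set $Y$ whose tokens end after $\tau$ and either complete a token of $O$ or start after $\tau$.

For a trigger-less rule, the summary \emph{accepts} $Y$ if $X\cup Y$ satisfies $\R$. For a trigger rule, it accepts $Y$ if each trigger in $A$ or in $Y$ is served in $X\cup Y$. Two summaries with the same $\tau$ and $O$ are \emph{equivalent} if they accept the same continuations.

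\begin{proposition}\label{prop:kernel}
If $\R$ is one-sided, every summary $(X,A,O)$ has an equivalent summary $(X',A',O)$ with $X'\subseteq X$, $A'\subseteq A$, and $|X'|\le B$, where $B=(nC)^{O(n^2)}$. If all times in the summary are multiples of $1/d$, it can be computed in time polynomial in the size of the summary, $B$, and $((|X|+1)d)^{n}$.
\end{proposition}

\begin{proof}
In this proof, a \emph{match} is a match $\mu$ of a statement of $\R$ in $X\cup Y$, for some continuation $Y$. A name is \emph{past} if its token is in $X$. An endpoint $p$ is \emph{old} if $\mu(p)\le\tau$, and \emph{future} otherwise. We divide the matches into exponentially many types, show that one choice of past tokens works for all matches of a type, and then select the triggers to keep.

\paragraph{Grids.} Put $H=2n(C+1)$. A token of $X$ is \emph{far} if it ends before $\tau-H$, and \emph{near} otherwise. Define
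\begin{align*}
G_0&=\bigl(\{\tau\}\cup\{\text{starts of the tokens of }O\}\bigr)+\Int,\\
G_{i+1}&=G_i\cup\bigl(\{\text{endpoints of the near tokens that meet }G_i\}+\Int\bigr).
\end{align*}
Let $g_i=|G_i\cap[0,1[\,|$. For each variable, at most one near token starts before $\tau-H$, and each point lies in at most two tokens. So at most $2(H+1)g_i+1$ near tokens of that variable meet $G_i$. Hence $g_{i+1}\le7n(H+1)g_i$, and $g_{n+1}=(nC)^{O(n)}$.

Let $\mu$ be a match. The set of past names whose token is near and meets $G_i$ grows with $i$. There is therefore a least $i\le n$ for which this set is the same for $i$ and $i+1$. The \emph{grid} of $\mu$ is $G=G_{i+1}$, and the components of $\Real\setminus G$ are its \emph{gaps}. Gaps are open intervals of length at most $1$, and integer shifts permute them. By the choice of $i$, each past name is of exactly one of three kinds:
\begin{itemize}
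\item \emph{far}, if its token is far;
\item \emph{pinned}, if its token is near and has both endpoints in $G$;
\item \emph{free}, if its token is near and lies inside a gap.
\end{itemize}

\paragraph{The graph of a match.} An inequality $p+c\prec q$ of the shape is \emph{critical} if $\mu(p)+c$ and $\mu(q)$ lie in the same gap. The graph of $\mu$ has as vertices the endpoints $p$ with $\mu(p)\notin G$. It has an edge $p\to q$ for each critical inequality $p+c\prec q$, and a \emph{back edge} $\en(o)\to\st(o)$ for each free name $o$. The two endpoints of a free name are thus reachable from each other.

The two ends of an edge are less than $C+1$ apart, and there are at most $2n$ vertices. So, if a vertex reaches or is reachable from a future endpoint, then
\begin{equation}\label{eq:near}
\text{its gap lies to the right of the grid point }\ \tau-(2n-1)(C+1)=\tau-H+C+1.
\end{equation}
If such a vertex is old, it belongs to a free name. Indeed, it does not belong to a far name, and the endpoints of pinned names and the starts of open tokens are in $G$.

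Let $U$ be the set of free names reachable from a future endpoint. Let $L$ be the set of free names from which a future endpoint is reachable.

\begin{claim}\label{cl:extract}
If $U\cap L\ne\emptyset$, the shape of the statement has a lookup. If the shape has no lookup and its root is in $L$ (resp., $U$), it has a delay (resp., a deadline).
\end{claim}

\begin{proof}
Take vertices $a,b$, at least one of them future, such that the set $P$ of vertices lying on walks from $a$ to $b$ contains an old endpoint. We first build a cluster from $P$.

Let $\gamma$ be the leftmost gap containing a member of $P$. It lies to the left of $\tau$, and all vertices reachable from $a$ lie in $\gamma+\Int$. Split the endpoints in $\gamma+\Int$ into three classes: those not reachable from $a$, those in $P$, and the remaining ones. No edge leads from a class to an earlier class in this list. Within each translate of $\gamma$, compress the three classes into the left, middle, and right open third, respectively, by the increasing affine maps of the translate onto these thirds. Leave all other endpoints fixed, and call the result $\nu$. Critical inequalities are preserved by construction, and the others by~$(*)$. So $\nu$ is a solution.

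Let $W$ be the middle third of $\gamma$. The endpoints that $\nu$ puts in $W+\Int$ are exactly those of $P$, and none is to the left of $W$. Those in $W$ are old, so they belong to free names, whose other endpoints are then in $P$ and in $W$ as well. Thus $(\nu,W)$ is a cluster with at least one inner name. Every edge within $P$ is a back edge or a tight inequality.

If $\nu(a)\notin W$, every inner name is pushed: take a walk from $a$ to it, and follow the walk from its last entry into $W$. Likewise, if $\nu(b)\notin W$, every inner name is capped. Note that future endpoints are not in $W$.

If $U\cap L\neq\emptyset$, we can take both $a$ and $b$ future, and we get a lookup. Suppose now that there is no lookup and that the root is in $L$. Take for $a$ the start of the root and for $b$ a future endpoint reachable from it. All inner names are capped, so none is pushed, and hence $\nu(a)\in W$. The root is therefore inner and capped, and the cluster is a delay. If the root is in $U$, exchange the roles of $a$ and $b$.
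\end{proof}

\paragraph{Types.} The \emph{type} of $\mu$ records its statement, the index $i$ of its grid, and the sets $U$ and $L$. For each name, it also records whether the name is far, is pinned, is free, completes an open token, or starts after $\tau$. It further records the token of each pinned name and the gap of each free name. There are $(nC)^{O(n^2)}$ types. If the root is past, the \emph{refined type} of $\mu$ records the token of the root in addition.

We split the past names of a type into \emph{raised} and \emph{lowered} names. If all shapes of $\R$ are in $\Gamma_{\le}$, the names in $L$ are lowered and the others are raised. Otherwise all shapes are in $\Gamma_{\ge}$; then the names in $U$ are raised and the others are lowered. Claim~\ref{cl:extract} and the definition of $U$ and $L$ give:
\begin{enumerate}
\item[(P1)] the names in $U$ are raised and those in $L$ are lowered;
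\item[(P2)] no edge leads from a raised name to a lowered name;
\item[(P3)] of a raised name and a lowered name, at least one is in $U\cup L$;
\item[(P4)] a past root is raised in the first case and lowered in the second.
\end{enumerate}
Let $\theta$ be the type or refined type of some match. For a past name $o$, consider the tokens assigned to $o$ by all the matches of type $\theta$, over all continuations. Let $\pi_\theta(o)$ be the latest of them if $o$ is raised, and the earliest if $o$ is lowered.

\begin{claim}\label{cl:exchange}
Let $\mu$ be a match in $X\cup Y$ of type or refined type $\theta$. Let $\mu'$ agree with $\pi_\theta$ on past names and with $\mu$ on the others. Then $\mu'$ is a match in $X\cup Y$.
\end{claim}

\begin{proof}
Each name receives a token that it receives in some match of the same statement. So quantifiers and time-point atoms are respected. Only far and free names can change their tokens; the former stay far, and the latter stay in their gaps. Consider an inequality $p+c\prec q$. If both endpoints are future, nothing changes.

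Suppose that both are old. The inequality holds for the pointwise minimum of the matches of type $\theta$, and for their pointwise maximum. It can thus fail in $\mu'$ only if $p$ belongs to a raised name, $q$ belongs to a lowered name, and each of these is far or free. If both are free, the inequality is not critical by (P2), and $(*)$ applies. If one is far, the other satisfies~\eqref{eq:near} by (P3). Then $p$ and $q$ are more than $C$ apart, and in the same order, in both $\mu$ and $\mu'$. So the inequality is preserved.

Suppose that $p$ is old and $q$ is future. We may assume $\mu'(p)>\mu(p)$, so $p$ belongs to a raised name. If this name is far, then $\mu'(p)+c<\tau<\mu'(q)$. If it is free, it is not in $L$ by (P1). The inequality is then not critical, and $(*)$ applies.

Finally, suppose that $p$ is future and $q$ is old. We may assume that $q$ belongs to a lowered name that is far or free. It is not far, because $\mu(q)>\tau-C$. It is not in $U$ by (P1), so $(*)$ applies again.
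\end{proof}

Let $X_0$ consist of the tokens $\pi_\theta(o)$, for all unrefined types $\theta$. If $\R$ is trigger-less, Claim~\ref{cl:exchange} shows that we can take $X'=X_0$.

\paragraph{Selection of the triggers.} Let $\R$ be a trigger rule. For each unrefined type $\theta$ with a past root $o_0$, put $a_\theta=\pi_\theta(o_0)$. A trigger is \emph{viable} for a statement if some match of that statement serves it, for some continuation. Two triggers in $A$ are \emph{similar} if they are viable for the same statements and compare in the same way with every $a_\theta$.

Assume that all shapes of $\R$ are in $\Gamma_{\le}$. Let $A'$ consist of the earliest trigger of each similarity class. Let $X'$ consist of $X_0$, $A'$, and the tokens $\pi_\theta(o)$ for the refined types $\theta$ whose root token is in $A'$. The triggers are linearly ordered, so with $k$ types there are at most $2^n(2k+1)$ similarity classes. Hence $|X'|=(nC)^{O(n^2)}$.

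Suppose that $(X,A,O)$ accepts $Y$. By Claim~\ref{cl:exchange}, each trigger in $Y$ is served in $X_0\cup Y$. By the same claim for refined types, each trigger in $A'$ is served in $X'\cup Y$. So $(X',A',O)$ accepts $Y$.

Conversely, suppose that $(X',A',O)$ accepts $Y$. The triggers in $Y$ are then served in $X\cup Y$. Let $a\in A$, and let $a'\in A'$ be similar to it, so that $a'\le a$. Take a match $\mu$ in $X\cup Y$ that serves $a'$, and let $\E$ be its statement and $\theta$ its type. By (P4), $a'\le a_\theta$. Similarity then gives
\[
a'\le a\le a_\theta .
\]
Claim~\ref{cl:exchange} provides a match $\mu'$ of $\E$ in $X\cup Y$ that serves $a_\theta$. Since $a$ is viable for $\E$, there is also a match $\mu''$ of $\E$ that serves $a$, possibly for a different continuation.

Give each endpoint the median of its values in $\mu$, $\mu'$, and $\mu''$. The median is monotone, commutes with adding a constant, and increases strictly when all three arguments do. So all atoms of $\E$ hold. A name that is not past in $\mu$ has the same token in $\mu$ and $\mu'$, and keeps this token of $Y$. A past name has tokens of $X$ in $\mu$ and $\mu'$, and its token in $\mu''$ is in $X$ or is later than both. The three tokens are linearly ordered, so the name receives the middle one, which is in $X$. We have obtained a match in $X\cup Y$ that serves $a$. Hence $(X,A,O)$ accepts $Y$.

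In the other case, where all shapes are in $\Gamma_{\ge}$, keep the latest trigger of each class. Then (P4) gives $a_\theta\le a\le a'$, and the argument is the same.

\paragraph{Effectiveness.} Let all times in the summary be multiples of $1/d$, and take a match. Apply an increasing bijection of $\Real$ that commutes with integer shifts and fixes the multiples of $1/d$, chosen so that the future endpoints become multiples of $1/((2n+1)d)$. Then consider the stretches between consecutive points among $\tau$ and the future endpoints. Shorten each one longer than $C+2$, by an integer amount, to a length in $]C+1,C+2]$. The result is a match with the same type and the same past tokens. So it suffices to enumerate the matches whose future endpoints are such multiples and are at most $\tau+2n(C+2)$. This gives the stated time bound and proves Proposition~\ref{prop:kernel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
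Along a play, keep one summary for each rule. After a round, add the newly completed tokens to $X$ and the new triggers to $A$, update $O$ and $\tau$, and prune the result by Proposition~\ref{prop:kernel}. The newly completed tokens, together with any continuation of the new summary, form a continuation of the old one. By induction, the stored summary is thus equivalent to the summary containing all completed tokens and triggers. In particular, the history satisfies the rule iff the stored summary accepts $\emptyset$.

Call a round a \emph{tick} if it ends at least one time unit after the previous tick (or after time $0$, for the first tick). Time diverges iff there are infinitely many ticks. A \emph{position} consists of the summaries, the time of the last tick, and two bits telling whether $\Dom$ and $\Sys$ have been satisfied so far. It contains exponentially many time points, among which we count $0$ and $\tau$.

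We now apply the region construction~\cite{AD94}, with constraints on differences. Two positions are in the same \emph{region} if they have the same discrete data and their corresponding time points satisfy the same constraints $t_i-t_j\prec c$, for integers $|c|\le C$. There are doubly exponentially many regions. A region with $k$ time points has a representative whose time points are multiples of $1/k$ and at most $k(C+2)$.

In two positions of one region, the numbers $t_i+c$ with $0\le c\le C$ are ordered in the same way. Hence there is an increasing bijection between their sets of future times such that adding corresponding times again gives positions in one region. It can be chosen to pair any two given times whose addition has this effect.

This has two consequences. First, by adding endpoints in increasing order, every continuation for one position can be imitated for the other, with the same atoms true. A pruning computed for the representative of a region is therefore correct throughout the region, and we always use that pruning. Second, every proposal of Charlie can be imitated, and so can every answer of Eve to it. The imitation preserves legality, the charging of the round, ticks, and the region reached. So Charlie wins the TP game iff he wins the finite turn-based game on regions, with intermediate vertices for the steps of a round.

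Give a tick priority $3$ if $\Dom$ has been satisfied and $\Sys$ has not, and priority $2$ otherwise. Give any other round priority $1$ if it is charged to Charlie, and $0$ otherwise. The two bits are eventually constant, so Charlie wins a play iff the largest priority seen infinitely often is even. This parity game can be built in doubly exponential time. Having four priorities, it can be solved in time polynomial in its size. A positional winning strategy in it needs to store only the current position.
\end{proof}

\begin{proposition}\label{prop:hard}
The TP game problem over $\Gamma_{\le}\cap\Gamma_{\ge}$ is \TwoExp-hard, already in case (b) of Corollary~\ref{cor:syntactic} and without domain rules.
\end{proposition}

\begin{proof}
We use the standard encoding of an alternating Turing machine with exponential space~\cite{CKS81}. Assume that configurations have length $N-1$, where $N\ge2$ is written in binary. Assume also that each non-final configuration has two successors, and that every computation reaches a final configuration, which then repeats.

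Charlie has a variable $x$ with tokens of duration $1$, meant to spell $\#C_0\#C_1\#\cdots$. Each player has a variable with values $0,1$ and tokens of duration $N$. The $j$-th bit of Charlie selects the successor of $C_j$ if $C_j$ is existential, and that of Eve does if it is universal. The letter at position $i>N$ is a function of the letters at positions $i-N-1$, $i-N$, $i-N+1$ and of the two bit tokens containing the middle one. All five tokens are complete when token $i$ is.

For each letter, a system rule triggered by that letter offers two kinds of disjunct. The first says, by time-point atoms, that the trigger is at a position where $\#C_0\#$ has this letter. The second quantifies five tokens placed as above, with values that yield this letter. Polynomially many disjuncts suffice. A trigger-less system rule asks for a letter carrying the accepting state.

The first incorrect letter violates its rule forever. So Charlie wins iff the machine accepts. All durations are at least $1$, and the shapes can be put in $\Gamma_{\le}\cap\Gamma_{\ge}$ as in Corollary~\ref{cor:syntactic}.
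\end{proof}

\section{Undecidability of the remaining fragments}

In this section, we prove the other half of the classification.

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be a fragment that contains (Case~1) a shape with a lookup, or (Case~2) a shape with a deadline and a shape with a delay. Then the TP game problem over $\Gamma$ is undecidable.
\end{theorem}

Let $M$ be a finite automaton over an alphabet $\{\val{in},\val{out}\}\times\Lambda$. A word over this alphabet has an \emph{input} and an \emph{output} in $\Lambda^*$, obtained by keeping its $\val{in}$-letters and its $\val{out}$-letters, respectively. An \emph{infinite chain} of $M$ is a sequence $w_0,w_1,\dots$ of accepted words such that the input of $w_0$ is empty and the input of $w_{j+1}$ is the output of $w_j$.

The existence of an infinite chain is undecidable. Indeed, $M$ can relate the empty word to the initial configuration of a deterministic two-counter machine~\cite{Minsky67}, and each non-halting configuration, written in unary, to its successor. By inserting separators, we may assume that no input or output of an accepted word has two equal consecutive letters. Theorem~\ref{thm:lower} is thus a consequence of the following result.

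\begin{proposition}\label{prop:lower}
For $\Gamma$ as in Theorem~\ref{thm:lower}, one can construct from $M$ a TP game over $\Gamma$ that Charlie wins iff $M$ has an infinite chain.
\end{proposition}

\begin{proof}
Charlie will write one word of a chain in each time unit. From the given clusters we first build a rule $\Q$, with which Eve can compare two consecutive time units after both are over.

\paragraph{Marks and frames.} Consider one of the given clusters $(\nu,W)$. An increasing bijection of $\Real$ that commutes with integer shifts preserves clusters and their pushed and capped names. So we may assume $W=\,]0,1/3[$. Now multiply the constants of the shape, the solution, and $W$ by $3$. From here on, $W=\,]0,1[$, and tightness refers to the translates $W+3k$. Fix a positive integer $F$ larger than the absolute value of every endpoint of the given clusters.

For a strictly increasing map $h:W\to W$, let $\nu_h$ be obtained from $\nu$ by applying $h$ within every translate $W+3k$. It is a solution, by~$(*)$ and monotonicity. A \emph{frame} consists of the tokens that $\nu_h$ gives to the non-inner names, and of a scope token $[-F,F]$. The frame is \emph{aimed at} an open interval $J\subseteq W$ if $h(W)\subseteq J$. By the definition of a cluster, different frames differ only in endpoints greater than $3$.

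A \emph{mark} consists of one token inside $W$ for each inner name, with all endpoints ordered as in $\nu$. Its \emph{span} is the least closed interval containing these tokens. A \emph{layout} is a finite set of marks with disjoint spans.

Let $\E$ be the statement with the scaled and scoped shape, without time-point atoms, in which each name has its own variable. These variables alternate between the values $\val{on}$ and $\val{off}$, with arbitrary positive durations. All names range over $\val{on}$-tokens, and the tokens of frames and marks are $\val{on}$-tokens.

\begin{claim}\label{cl:probe}
Let $\alpha$ be a layout, and let $\Phi$ be a frame aimed at an interval $J$ that meets no span of $\alpha$. Every match of $\E$ in $\Phi\cup\alpha$ puts the pushed names to the right of $J$ and the capped names to the left of $J$. If no name is capped (resp., pushed), then $\Phi$ forms a match with each mark to the right (resp., left) of $J$.
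\end{claim}

\begin{proof}
Each token of $\alpha$ lies wholly on one side of $J$. For a tight inequality $p+c\prec q$ with $p$ outside $W$ and $q$ inside, we have $\nu_h(p)+c\in J$. So the token chosen for the name of $q$ lies to the right of $J$. Tight inequalities between inner names have $c=0$, and pass this property on to all pushed names. Capped names are treated symmetrically.

Now combine $\Phi$ with a mark to the right of $J$. The scope atoms hold, and the other inequalities that are not tight hold by~$(*)$. Tight inequalities within the frame or within the mark hold because order is preserved. Those from the frame to the mark hold because their left side is in $J$. If no name is capped, there are no others. The last case is symmetric.
\end{proof}

\paragraph{The rule $\Q$.} In Case~1, we unroot the shape and let $\Q$ be $\top\to\E$.

In Case~2, we obtain statements $\E_1$ from the deadline and $\E_2$ from the delay, sharing only the root $o_0$ and its variable $x_0$. Let $\Q$ be $o_0[x_0=\val{on}]\to\E_1\vee\E_2$. The root is inner in both clusters. After replacing the second solution $\nu$ by a suitable $\nu_h$, both solutions give it the same token. From now on, a mark consists of tokens for the inner names of both clusters, ordered as in the union of the two solutions. A frame is the union of a frame for $\E_1$ and a frame for $\E_2$, aimed at intervals $J_1$ and $J_2$. If these intervals avoid the spans of a layout, Claim~\ref{cl:probe} shows that the trigger of a mark is served iff the mark is to the right of $J_1$ or to the left of $J_2$.

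In both cases, the shapes of $\Q$ are in $\Gamma$. A frame $\Phi$ \emph{separates} a pair $(\alpha,\beta)$ of layouts if $\Q$ holds in $\Phi\cup\alpha$ and fails in $\Phi\cup\beta$. It is \emph{neutral} for $(\alpha,\beta)$ if $\Q$ fails in $\Phi\cup\beta$ (in Case~1), or holds in $\Phi\cup\alpha$ (in Case~2). Put $N=2F+8$.

\begin{claim}\label{cl:gadget}\leavevmode
\begin{enumerate}
\item[(i)] Every pair of layouts has a neutral frame.
\item[(ii)] If some span of $\alpha$ meets no span of $\beta$, some frame separates $(\alpha,\beta)$ or $(\beta,\alpha)$.
\item[(iii)] Let $\Phi_i$ be neutral for $(\alpha_i,\beta_i)$ for $0\le i<k$, and let $\Phi_k$ separate $(\alpha_k,\beta_k)$. Then $\Q$ holds in $\bigcup_{i\le k}((\Phi_i\cup\alpha_i)+iN)$ and fails in $\bigcup_{i\le k}((\Phi_i\cup\beta_i)+iN)$.
\end{enumerate}
\end{claim}

\begin{proof}
For (i), aim to the left of all spans and apply Claim~\ref{cl:probe}. In Case~1 there is no match, since a name cannot be on both sides of $J$. In Case~2, all triggers are served.

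For (ii), take a mark of $\alpha$ with such a span. Choose an open interval $J\subseteq W$ that contains this span and meets no other span of $\alpha$ or $\beta$. In Case~1, choose $h:W\to J$ mapping the inner tokens of $\nu$ onto this mark. Then $\nu_h$ gives a match with $\alpha$, while Claim~\ref{cl:probe} excludes a match with $\beta$. In Case~2, take $J_2\subseteq J$ to the left of the mark and $J_1\subseteq J$ to its right. The trigger of this mark is not served, while all triggers of $\beta$ are. So the frame separates $(\beta,\alpha)$.

For (iii), every match lies within one scope token, and $N>2F$. So $\Q$ holds in such a union iff it holds in some member (Case~1), or in all members (Case~2).
\end{proof}

\paragraph{The variables of Charlie.} In the game, all values of Charlie's variables are controllable and all values of Eve's are uncontrollable. Durations are arbitrary positive reals unless stated otherwise. \emph{Window} $j$ is the interval $W+j$.

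For each letter $(d,\lambda)$ of $M$ and each residue $r$ modulo $N$, Charlie has a \emph{track} $(d,\lambda,r)$, which is a copy of the variables of the inner names. A \emph{record ending at} an integer $\ell\ge N$ consists of a shifted layout in each window $j$ with $N\le j\le\ell$. Its marks are labelled by letters of $M$, and a mark labelled $(d,\lambda)$ in window $j$ is placed on track $(d,\lambda,j\bmod N)$. From left to right, the labels must spell an accepted word if $j<\ell$, and must all be $\val{in}$-letters if $j=\ell$.

Charlie also has a variable $\mathit{clock}$, whose tokens have duration $1$, and a variable $z$ described below.

\paragraph{The variables of Eve.} A \emph{test} $\kappa$ is an ordered pair of tracks. It is either $((\val{out},\lambda,r),(\val{in},\lambda,r+1))$, with offset $\delta_\kappa=1$, or the reverse pair, with offset $\delta_\kappa=-1$. In both cases, its \emph{residue} is $r$. For each test, Eve has a first and a second copy of the frame variables. For each test and frame variable, she also has two timers. A timer alternates between a value $\val{idle}$ and a value $\val{run}$ of duration $1$.

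Finally, Eve has a variable $\mathit{ctl}$, whose values are $\val{play}$, $\val{wait}$, $\val{cancel}$, and the tests. The only successor of $\val{play}$ is $\val{wait}$. The successors of $\val{wait}$ are the tests and $\val{cancel}$. The only successor of a test or of $\val{cancel}$ is $\val{cancel}$. The duration of $\val{play}$ is at least $N$, and that of $\val{wait}$ is $4$.

\paragraph{System rules for the record.} We use a set $\Sys_0$ of qualitative system rules that can hold in a history only if
\begin{itemize}
\item[$(\dagger)$] the completed $\val{on}$-tokens of the tracks form a record ending at some $\ell$, and $[\ell,\ell+1]$ lies within a completed $\val{wait}$-token.
\end{itemize}
The \emph{events} of a record are the integer times $1,\dots,\ell+1$ and the times at which its tokens start or end. Describe each event by saying that it is an integer time, or by listing the variables whose $\val{on}$-tokens start and end there. Flag the last two integer times. The sequences of descriptions that arise from records form a regular language, since $N$ and the order of the endpoints in a mark are fixed.

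The transition function of $z$ simulates a finite automaton for this language, each token \emph{announcing} the event at its end. The initial value of $z$ has no predecessor. After the last event, $z$ stays in a final value that announces nothing. The rules of $\Sys_0$ say that:
\begin{enumerate}
\item $z$ has a token with the initial value and a token with the final value;
\item at the end of each $z$-token, the announced starts and ends of $\val{on}$-tokens occur, and a $\mathit{clock}$-token ends if an integer time is announced;
\item each endpoint of an $\val{on}$-token of a track is the end of a $z$-token announcing it;
\item the end of each $\mathit{clock}$-token is the end of a $z$-token announcing an integer time, or is no earlier than the start of a final $z$-token;
\item the two flagged $z$-tokens end within a $\val{wait}$-token.
\end{enumerate}
These rules use only order and equality of endpoints. They make the announced events coincide with the actual ones, so they imply $(\dagger)$. Conversely, suppose that Charlie produces a record as in $(\dagger)$, knowing at the start of each window its content and whether it is the last. Then he can drive $z$ accordingly, and $\Sys_0$ holds as soon as the $\val{wait}$-token and a final $z$-token are complete.

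\paragraph{Rules for the tests.} For each test $\kappa$, the domain rules include $\Q$ written on the first track of $\kappa$ and the first copy of its frame variables. The system rules include $\Q$ written on the second track and the second copy. Both rules get the additional \emph{escape} disjuncts $\exists o[\mathit{ctl}=v].\top$, where $v$ is $\val{cancel}$ or a test other than $\kappa$.

Further domain rules require each $\val{on}$-token of a first copy $y$ to occur, shifted by $\delta_\kappa$, on the second copy $y'$. For $\delta_\kappa=1$, with timers $u$ and $u'$, the rule is
\begin{multline*}
o[y=\val{on}]\to\exists o'[y'=\val{on}]\,\exists a[u=\val{run}]\,\exists b[u'=\val{run}].\\
\st(a)=\st(o)\wedge\en(a)=\st(o')\wedge\st(b)=\en(o)\wedge\en(b)=\en(o').
\end{multline*}
For $\delta_\kappa=-1$, exchange $o$ and $o'$ in the atoms. Two last domain rules, both trigger-less, ask for a $\val{play}$-token and for a token whose value is a test or $\val{cancel}$.

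All statements other than those of $\Q$ are qualitative, so the game is over $\Gamma$. In each of the strategies below, the player schedules finitely many events in each bounded interval. Charlie always proposes the time of his next event, and Eve chooses $t'<t$ only for an event of her own. A convergent play is therefore won by the player who follows the strategy, and we consider only divergent plays.

\paragraph{Charlie wins if there is an infinite chain.} Let $w_0,w_1,\dots$ be a chain. Charlie spells $w_j$ in window $N+j$. As $\val{in}$-marks he uses the $\val{out}$-marks of the preceding window, shifted by $1$. By density, there is room for the new $\val{out}$-marks around them. If a $\val{play}$-token ends at time $t$, he takes $\ell=\lfloor t\rfloor+1$. He writes only the shifted $\val{in}$-marks in window $\ell$, writes no further marks, and completes a final $z$-token at time $\ell+2$.

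Consider a history satisfying $\Dom$. Its $\val{wait}$-token $[t,t+4]$ is complete, so $\Sys_0$ holds. Let $\kappa$ be a test. If an escape disjunct for $\kappa$ is true, its system rule holds. Otherwise, $\Q$ holds on the first track and the first copy. The $\val{on}$-tokens of the second track are exactly those of the first, shifted by $\delta_\kappa$, and the second copy contains all the shifted frame tokens. Triggers of $\Q$ occur only on tracks, so $\Q$ holds on the second track and copy too. Thus the history satisfies $\Sys$.

\paragraph{Eve wins if there is no infinite chain.} Eve starts with $\val{play}$. For every $j\ge N-1$ and every test $\kappa$ of residue $j\bmod N$, she lays a \emph{pair of frames}. This is a single frame, shifted by $j$ on the copy that goes with the $\val{out}$-track, and by $j+1$ on the other copy. She runs the timers accordingly. Successive pairs for one test do not overlap. Frames differ only in endpoints greater than $3$, so she can postpone the choice of the frame until time $j+2$.

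Because of $\mathit{clock}$, a round ends at each integer time. At time $j+2$, for $j\ge N-1$, Eve looks for one of two errors:
\begin{enumerate}
\item[(E1)] the completed $\val{on}$-tokens of the tracks are not exactly those of correctly placed layouts that spell accepted words in windows $N,\dots,j+1$;
\item[(E2)] (E1) does not occur, but the output of window $j$ differs from the input of window $j+1$, window $N-1$ being empty.
\end{enumerate}
If there is no error, she chooses a neutral frame for each test of residue $j\bmod N$. Here the pair of layouts is read off the first and second track of the test, in the appropriate one of the windows $j$ and $j+1$, and shifted back to $W$.

Since there is no infinite chain, she finds a first error, at some time $j+2$. She then ends $\val{play}$ at time $j+5/2$. She starts no new pair of frames and completes the pairs already begun. Any record satisfying $(\dagger)$ must now have $j+3\le\ell\le j+5$.

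If the error is (E1), then $(\dagger)$ can never hold, and neither can $\Sys$. Eve chooses $\val{cancel}$ after $\val{wait}$ and completes that token. Once her frames are also complete, $\Dom$ holds.

Suppose that the error is (E2). Shift the $\val{out}$-marks of window $j$ and the $\val{in}$-marks of window $j+1$ back to $W$. We claim that the span of some mark in one family meets no span of a mark with the same letter of $\Lambda$ in the other. If not, map each mark to a mark of the other family that has the same letter and whose span meets its own. Spans within a family are disjoint, so both maps are weakly increasing. Consecutive marks have different letters, so both are strictly increasing. Each of the two words is then a subsequence of the other, which contradicts (E2).

By Claim~\ref{cl:gadget}(ii), some test $\kappa$ of residue $j\bmod N$ has a separating frame, and Eve chooses this frame. She selects $\kappa$ after $\val{wait}$, and ends that token when all her frames are complete. Call an $\val{on}$-token of a track of $\kappa$ \emph{late} if it ends after $j+2$. Eve completes the ensuing $\val{cancel}$-token iff Charlie completes a late token.

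Before $\val{wait}$ is complete, $\Sys_0$ fails. Afterwards, as long as there is no late token, no escape disjunct for $\kappa$ is true. The system rule of $\kappa$ then fails by Claim~\ref{cl:gadget}(iii); frame tokens that are still missing cannot help it. Once there is a late token, $(\dagger)$ fails forever, because the next window in which a record may use these tracks is $j+N>\ell$. So no history satisfies $\Sys$.

On the other hand, some history satisfies $\Dom$. If no late token is ever completed, this happens when the $\kappa$-token ends, by Claim~\ref{cl:gadget}(iii). Otherwise, it happens when the $\val{cancel}$-token ends. Hence Eve wins, and Proposition~\ref{prop:lower} is proved.
\end{proof}

We close with two concrete cases. The second should be compared with Corollary~\ref{cor:syntactic}(a).

\begin{corollary}
The TP game problem is undecidable when all trigger rules are qualitative. It is also undecidable when all rules are qualitative except for rules of the form
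\[
o[x=v]\to\bigl(\exists a[y=v'].\ \st(a)-\st(o)\in[0,3]\bigr)\vee\bigl(\exists b[y'=v''].\ \st(b)-\st(o)\in[3,\infty[\,\bigr)\vee\cdots,
\]
where the omitted disjuncts have no atoms.
\end{corollary}

\begin{proof}
The qualitative shapes and the unrooted shapes together form a fragment with a lookup. This gives the first assertion. For the second, apply Case~2 to the examples following Definition~\ref{def:cluster}, and omit the scope tokens. They were needed only in Claim~\ref{cl:gadget}(iii), to prevent the unserved trigger in the last member of the union from using tokens of earlier members. The displayed atoms already prevent this, since they refer only to the future of the trigger.
\end{proof}

\end{document}
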